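# Doubly logarithmic evaluation complexity of an accelerated restoration method on subanalytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function subject to equality constraints over a compact convex set, for data with Lipschitz first derivatives. Birgin, Bueno, Martini, Moreno, Senne, and Siqueira showed that, over a polytope, inexact restoration finds an approximate stationary point or a certificate of restoration failure in $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ evaluations. We give a deterministic first-order method that does so in $O(\log\log\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ evaluations. Our main result is that, on each fixed problem with subanalytic data, the same method needs only $O(\log\log\varepsilon^{-1})$ evaluations, where $\varepsilon$ is the smallest tolerance and the constant depends on the problem. No constraint qualification, second-order condition, or isolation of solutions is assumed. For feasible subanalytic problems, a variant attains the latter bound and never declares failure. The doubly logarithmic order is optimal for deterministic methods that evaluate within the convex set, and it does not extend to all o-minimal structures. The analysis assumes exact arithmetic and exact solution of convex subproblems.

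**Key words:** Inexact restoration, evaluation complexity, degenerate problems, subanalytic functions, extrapolation.

## 1 Introduction

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0 \text{ and } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex and $h$ takes values in $\mathbb R^m$. Inexact restoration methods treat feasibility and optimality in separate phases. Building on [7], Birgin et al. [3] placed them in a merit function framework that admits an acceleration step. For a polytope $\Omega$ and Lipschitz first derivatives, their Theorems 4.2 and 4.4 give a bound of $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ evaluations. Within this budget, the method finds an approximate stationary point or declares that restoration has failed. The bound is the same with and without acceleration.

For first-order methods, the exponent of $\varepsilon_{\rm opt}$ cannot be lowered in a bound that is uniform over problems of all dimensions [8]. In the presence of constraints, this remains so for deterministic methods under higher-order smoothness [13]. In these lower bounds, however, the problem changes with the tolerance. They leave open the cost of solving one given problem to high accuracy.

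Two kinds of answer to that question are common. For analytic and similar data, the Łojasiewicz inequality gives $o(\varepsilon^{-1})$ iterations for the gradient method [16], and rates governed by the Łojasiewicz exponent for constrained methods [5, 10]. In general, these bounds are still powers of $1/\varepsilon$. Newton-type methods converge much faster, but under regularity assumptions, such as second-order sufficiency or the existence of a noncritical multiplier [4, 15].

We show that, for subanalytic data, the complexity of Newton's method can be attained without any such assumption. The class contains all problems with real analytic or $C^1$ semialgebraic functions over a polytope. Let $\delta$ be the tolerance in the failure certificate. With Lipschitz first derivatives, exact arithmetic, and exactly solved convex subproblems, we prove the following.

- One method stops after $O(\varepsilon_{\rm opt}^{-2}+\log\log\varepsilon_{\rm feas}^{-1})$ evaluations on every problem, for fixed $\delta$. On every subanalytic problem it also stops after $O(\log\log(1/\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt},\delta\}))$ evaluations (Theorem 4.1).
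- If a subanalytic problem is feasible, the failure alternative can be removed at doubly logarithmic cost, even if no KKT point exists (Theorem 4.2).
- For deterministic methods that evaluate in $\Omega$, the doubly logarithmic order is optimal in each tolerance. It is unattainable on some problems definable with the exponential function (Theorems 5.1 and 5.2).

The constant in the first bound depends only on $\delta$ and on bounds and Lipschitz constants of the data. The constants in the purely doubly logarithmic bounds depend on the problem itself, and we do not estimate them.

Several ingredients have a history. Our optimization phase is the regularized exact penalty step of [9]. Extrapolation along penalty paths goes back to Fiacco and McCormick [11]. The normal map is due to Robinson [19], and generic linear perturbations were used to remove degeneracy in [12, 20]. The idea closest to ours is the power series endgame of Morgan, Sommese, and Wampler [17], which extrapolates in a fractional power of a homotopy parameter to reach singular solutions of complex analytic systems. Related reparametrizations appear in interior point theory [2, 21]. For explicitly given polynomial data, deflation [14] restores fast local convergence, and Renegar's algorithm [18] has doubly logarithmic dependence on the accuracy. To our knowledge, what is new here is a global bound of this order for all subanalytic problems (1), using only function values and first derivatives. The data need not be twice differentiable at the solution.

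Section 2 presents the restoration method that supplies the worst-case bound. Section 3 develops the acceleration procedure, and Section 4 combines the two. Lower bounds are proved in Section 5, and Section 6 contains final remarks.

**Notation.** Norms are Euclidean or induced by the Euclidean norm. $P_S$ is the projection onto $S$ and $N_\Omega(x)$ is the normal cone. We write $L(x,\lambda)=f(x)+h(x)^T\lambda$, $c(x)=\frac12\|h(x)\|^2$, and $\operatorname{ll}(\varepsilon)=\log_2\log_2(4/\varepsilon)$. The Jacobian of $h$ is $J_h$, and $\nabla L$ is taken with respect to $x$.

## 2 A restoration method with a worst-case guarantee

**Assumption A1** *The set $\Omega$ is non-empty, compact, and convex. The functions $f$ and $h$ are $C^1$ near $\Omega$, and $\nabla f$ and $J_h$ are Lipschitz on $\Omega$ with constants $L_f$ and $L_h$.*

Fix $C_f$ and $C_h$ such that $\max\{|f|,\|\nabla f\|\}\le C_f$ and $\max\{\|h\|,\|J_h\|\}\le C_h$ on $\Omega$. An *evaluation* is the computation of $f$, $h$, $\nabla f$, and $J_h$ at one point of $\Omega$. For $y\in\Omega$, let $S(y)=\{x\in\Omega : J_h(y)(x-y)=0\}$ and

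$$\chi(y,\lambda)=\max\big\{\|P_{S(y)}(y-\nabla f(y))-y\|,\ \|P_\Omega(y-\nabla L(y,\lambda))-y\|\big\}.$$

Given $\varepsilon_{\rm feas},\varepsilon_{\rm opt},\delta\in(0,1]$, we seek $y\in\Omega$ and $\lambda$ such that either

$$\|h(y)\|\le\varepsilon_{\rm feas}\quad\text{and}\quad \chi(y,\lambda)\le\varepsilon_{\rm opt} \tag{2}$$

or

$$\|h(y)\|>\varepsilon_{\rm feas}\quad\text{and}\quad \|P_\Omega(y-\nabla c(y))-y\|\le\delta\|h(y)\|. \tag{3}$$

These outcomes imply those of [3]. The first term of $\chi$ is the measure in [3, Theorem 4.2], and (3) gives the failure certificate of that theorem with $\delta=r_{\rm feas}/r$. Suppose now that $\Omega=\{x: Ax=b,\ Cx\le d\}$, scaled so that $\|C\|\le1$, and let $\bar y=P_\Omega(y-\nabla L(y,\lambda))$. Write $y-\nabla L(y,\lambda)-\bar y\in N_\Omega(\bar y)$ as $A^T\mu+C^T\omega$, where $\omega\ge0$ vanishes on the constraints inactive at $\bar y$. With these multipliers, (2) gives the approximate KKT conditions of [3, Theorem 4.4].

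The method uses the merit function $\psi_\rho=f+\rho\|h\|$, which is a multiple of the sharp Lagrangian of [3] with zero multiplier.

**Algorithm 2.1.** Let $x^0\in\Omega$ be given. Set $x\leftarrow x^0$, $\rho\leftarrow1$, and $\tau\leftarrow\varepsilon_{\rm opt}$.

**Step 1.** *Optimization phase.* For $\sigma=1,2,4,\dots$, compute the minimizer $z\in\Omega$ of

$$f(x)+\nabla f(x)^T(z-x)+\rho\|h(x)+J_h(x)(z-x)\|+\tfrac\sigma2\|z-x\|^2, \tag{4}$$

until $\psi_\rho(z)\le\psi_\rho(x)-\frac\sigma2\|z-x\|^2$. If $\sigma\|z-x\|>\tau$, set $x\leftarrow z$ and repeat Step 1.

**Step 2.** If $\rho\delta<2(\|\nabla f(x)\|+1)$, set $\rho\leftarrow2\rho$ and go to Step 1. Otherwise, take from the optimality conditions of (4) a vector $\nu\in N_\Omega(z)$ and a subgradient $\lambda$ of $\rho\|\cdot\|$ at $h(x)+J_h(x)(z-x)$ such that

$$\nabla L(x,\lambda)+\sigma(z-x)+\nu=0. \tag{5}$$

**Step 3.** *Restoration phase.* Set $y\leftarrow z$, and stop if $y$ satisfies (3). While $\|h(y)\|>\varepsilon_{\rm feas}$, do the following. Compute a minimizer $y^+\in\Omega$ of

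$$\|h(y)+J_h(y)(y^+-y)\|+\tfrac\delta2\|y^+-y\|. \tag{6}$$

If $y^+$ satisfies (3), stop and return it. If $\|h(y^+)\|>\max\{\varepsilon_{\rm feas},\|h(y)\|/2\}$, go to Step 5. Otherwise, set $y\leftarrow y^+$.

**Step 4.** If $(y,\lambda)$ satisfies (2), stop.

**Step 5.** Set $\tau\leftarrow\tau/2$ and go to Step 1.

The first lemma bounds a projected gradient by means of a normal vector at a nearby point.

**Lemma 2.1** *Let $S\subset\Omega$ be closed and convex, $y\in S$, $z\in\Omega$, $\nu\in N_\Omega(z)$, and $g\in\mathbb R^n$. Then $\|P_S(y-g)-y\|\le\|g+\nu\|+(\|\nu\|\|y-z\|)^{1/2}$. In particular, for every $\lambda$,*

$$\chi(y,\lambda)\le\|\nabla L(y,\lambda)+\nu\|+(\|\nu\|\|y-z\|)^{1/2}. \tag{7}$$

*Proof:* Let $d=P_S(y-g)-y$. Since $\nu^T(y+d-z)\le0$,

$$\|d\|^2\le-g^Td\le\|g+\nu\|\|d\|+\|\nu\|\|y-z\|,$$

which gives the first claim. For (7), note that $J_h(y)^T\lambda$ is orthogonal to $S(y)-y$. Hence $\nabla f(y)$ may be replaced by $\nabla L(y,\lambda)$ in the first term of $\chi$. □

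The next lemma shows that infeasibility is quadratic in the step, unless it is already acceptable or (3) holds.

**Lemma 2.2** *Suppose that Assumption A1 holds. Let $x,z\in\Omega$ and $g=h(x)+J_h(x)(z-x)$ satisfy*

$$\operatorname{dist}(-J_h(x)^Tg,\,N_\Omega(z))\le\tfrac\delta2\|g\|. \tag{8}$$

*If $z$ does not satisfy (3), then $\|h(z)\|\le\max\{\varepsilon_{\rm feas},C_R\|z-x\|^2\}$, where $C_R=\max\{1,\,16C_hL_h^2/\delta^2,\,2(1+C_h)L_h/\delta\}$.*

*Proof:* Let $d=\|z-x\|$ and assume that $\|h(z)\|>\varepsilon_{\rm feas}$. If $L_hd>\delta/4$, then $\|h(z)\|\le C_h\le C_Rd^2$. Otherwise, Lemma 2.1, the failure of (3), and $\|h(z)-g\|\le L_hd^2/2$ give

$$\begin{aligned}\delta\|h(z)\|&<\operatorname{dist}(-J_h(z)^Th(z),N_\Omega(z))\le(\tfrac\delta2+L_hd)\|g\|+\tfrac12C_hL_hd^2\\&\le\tfrac{3\delta}4\|h(z)\|+\tfrac12(1+C_h)L_hd^2.\end{aligned}$$

The result follows. □

**Theorem 2.1** *Suppose that Assumption A1 holds. Algorithm 2.1 stops with (2) or (3) after $O(\varepsilon_{\rm opt}^{-2}+\operatorname{ll}(\varepsilon_{\rm feas}))$ evaluations. The constant depends only on $\delta$, $L_f$, $L_h$, $C_f$, and $C_h$.*

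*Proof:* All constants below depend only on these five numbers. By Step 2, $\rho\le\bar\rho=4(C_f+1)/\delta$. Let $\bar L=1+L_f+\bar\rho L_h$. The function (4) is $\sigma$-strongly convex, equals $\psi_\rho$ at $x$, and majorizes $\psi_\rho$ on $\Omega$ if $\sigma\ge\bar L$. Thus the search in Step 1 ends with $\sigma\le2\bar L$.

On entering Step 3, $\|z-x\|\le\tau\le1$. Moreover, (8) holds. This is trivial if $g=0$. Otherwise $\lambda=\rho g/\|g\|$, and we multiply (5) by $\|g\|/\rho$ and use the test of Step 2. The optimality conditions of (6) likewise give (8) for the pair $(y,y^+)$. Comparing with the value of (6) at $y$ gives $\|y^+-y\|\le2\|h(y)\|/\delta$. Therefore, unless the algorithm stops,

$$\|h(z)\|\le\max\{\varepsilon_{\rm feas},C_R\tau^2\},\qquad\|h(y^+)\|\le\max\{\varepsilon_{\rm feas},C_1\|h(y)\|^2\}, \tag{9}$$

where $C_1=4C_R/\delta^2$. While the loop continues, $\|h(y)\|$ is at least halved. After $O(1)$ passes we have $C_1\|h(y)\|\le1/2$, and this quantity then decreases quadratically. Each restoration phase thus costs $O(\operatorname{ll}(\varepsilon_{\rm feas}))$ evaluations.

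If $C_1C_R\tau^2\le1/2$, then (9) excludes the jump from Step 3 to Step 5. The algorithm stops with (3) or reaches Step 4 with $\|y-z\|\le4C_R\tau^2/\delta$. In the latter case, (5) gives

$$\|\nu\|\le C_f+\bar\rho C_h+1,\qquad\|\nabla L(y,\lambda)+\nu\|\le\tau+\bar L\|y-x\|.$$

Hence $\chi(y,\lambda)=O(\tau)$ by (7). It follows that $\tau$ is halved $O(1)$ times.

The parameter $\rho$ also changes $O(1)$ times. For fixed $\rho$, each update of $x$ reduces $\psi_\rho$ by at least $\tau^2/(4\bar L)$, and $\psi_\rho$ varies by at most $2C_f+\bar\rho C_h$ on $\Omega$. So Step 1 is executed $O(\varepsilon_{\rm opt}^{-2})$ times. □

## 3 Acceleration procedure

For $t>0$ and $u\in\mathbb R^n$ with $\|u\|\le1$, define a perturbed penalty function and its normal map by

$$\Psi_t(x)=c(x)+tf(x)-t^2u^Tx,\qquad F_t(w)=w-P_\Omega(w)+\nabla\Psi_t(P_\Omega(w)).$$

The zeros of $F_t$ are the points $w=x-\nabla\Psi_t(x)$ with $x$ stationary for $\Psi_t$ on $\Omega$, and then $x=P_\Omega(w)$. Computing $F_t(w)$ takes one evaluation. For $t\le1$, the gradient $\nabla\Psi_t$ is Lipschitz on $\Omega$ with constant $L_\Psi=L_f+C_h^2+C_hL_h$. Consequently $F_t$ is $(1+L_\Psi)$-Lipschitz. Also, $F_t(w)-w$ is bounded uniformly in $w$ and $t\le1$.

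The procedure follows a zero of $F_t$ and squares $t$ at every iteration. We will see that, for a suitable $u$, the region where Newton's method converges shrinks no faster than a power of $t$. Extrapolation of a fixed degree is then accurate enough to land in that region.

### 3.1 Path-following module

A quadruple $(u,p,M,s_0)$ is *admissible* if $u\in\mathbb Q^n$, $\|u\|\le1$, $p$ and $M$ are positive integers, and $s_0\in\{1/2,1/3,\dots\}$. The *Newton step for $F$ at $v$ with increment $\eta$* is $v^+=v-H^{-1}F(v)$. Here column $l$ of $H$ is $(F(v+\eta e_l)-F(v))/\eta$, and $e_l$ is the $l$th coordinate vector. A run of the next algorithm is called a *trial*.

**Algorithm 3.1.** Let $x\in\Omega$ and an admissible quadruple be given. Define $s_j=s_0^{2^j}$ and $t_j=s_j^p$.

**Step 1.** *Descent.* While $\|F_{t_0}(x-\nabla\Psi_{t_0}(x))\|>2^{-1/s_0}$, replace $x$ by $x^+=P_\Omega(x-\alpha\nabla\Psi_{t_0}(x))$. Here $\alpha$ is the first of $1,1/2,1/4,\dots$ such that $\Psi_{t_0}(x^+)\le\Psi_{t_0}(x)-\|x^+-x\|^2/(2\alpha)$. On exit, set $w^0=x-\nabla\Psi_{t_0}(x)$ and $j\leftarrow0$.

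**Step 2.** *Correction.* Write $s=s_j$. For $i=0,\dots,2M$, let $a_i=s+is^{M+1}$, and obtain $v_i$ from $w^j$ by $4M$ Newton steps for $F_{a_i^p}$. The first increment is $\eta=2s^M$, and $\eta\leftarrow\eta^{3/2}$ after each step. Abandon the trial if a singular matrix occurs.

**Step 3.** *Extrapolation.* Let $w^{j+1}$ be the value at $s^2$ of the polynomial of degree at most $2M$ that takes the value $v_i$ at $a_i$ for all $i$.

**Step 4.** Abandon the trial unless

$$\|F_{t_j}(v_0)\|\le t_j^2\quad\text{and}\quad\|v_0-w^j\|+\|w^{j+1}-w^j\|\le\sqrt{s_j}. \tag{10}$$

Output $y^j=P_\Omega(v_0)$ and $\lambda^j=h(y^j)/t_j$, set $j\leftarrow j+1$, and go to Step 2.

The following lemma says that any trial makes fast progress for as long as it survives.

**Lemma 3.1** *Suppose that Assumption A1 holds, and consider any trial.*

*(a) The cost of Step 1 is bounded independently of the starting point. Each pass through Steps 2–4 costs at most $13M^2(n+1)$ evaluations.*

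*(b) Every output satisfies*

$$\chi(y^j,\lambda^j)\le2t_j,\qquad\|P_\Omega(y^j-\nabla c(y^j))-y^j\|\le(C_f+2)t_j. \tag{11}$$

*(c) If the trial is never abandoned, there is $y^*\in\Omega$ such that $\|y^j-y^*\|\le5\sqrt{s_j}$ for all $j$.*

*Proof:* (a) For $w=x-\nabla\Psi_{t_0}(x)$ we have

$$F_{t_0}(w)=x-P_\Omega(w)+\nabla\Psi_{t_0}(P_\Omega(w))-\nabla\Psi_{t_0}(x),$$

so $\|F_{t_0}(w)\|\le(1+L_\Psi)\|x-P_\Omega(w)\|$. As usual for projected gradient steps, $\alpha\ge1/(1+2L_\Psi)$ and $\|x^+-x\|\ge\alpha\|x-P_\Omega(w)\|$. Each pass through the loop therefore reduces the bounded function $\Psi_{t_0}$ by at least a fixed positive amount. Steps 2–4 use $4M(2M+1)(n+1)+1$ evaluations.

(b) With $\nu=v_0-y^j\in N_\Omega(y^j)$,

$$F_{t_j}(v_0)+t_j^2u=\nu+t_j\nabla L(y^j,\lambda^j)=\nu+\nabla c(y^j)+t_j\nabla f(y^j).$$

The left side has norm at most $2t_j^2$. Apply Lemma 2.1 with $z=y=y^j$, first with the normal vector $\nu/t_j$ and then with $\nu$.

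(c) Since $s_{i+1}\le s_i/2$, we have $\sum_{i\ge j}\sqrt{s_i}\le4\sqrt{s_j}$. By (10), $w^j$ converges to some $w^*$, and the point $v_0$ of iteration $j$ is within $5\sqrt{s_j}$ of $w^*$. Take $y^*=P_\Omega(w^*)$. □

### 3.2 Regularity of the perturbed path

From now on, *subanalytic* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. A map is subanalytic if its graph is.

**Assumption A2** *The set $\Omega$ and the restrictions of $f$, $h$, $\nabla f$, and $J_h$ to $\Omega$ are subanalytic.*

For a polytope $\Omega$, this holds if $f$ and $h$ are real analytic near $\Omega$, or if they are $C^1$ and subanalytic on a neighborhood of $\Omega$. We use the following standard facts [22, 23].

- **(S1)** Semialgebraic sets are subanalytic. So is every set defined from finitely many subanalytic sets by a first-order formula.
- **(S2)** A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. Subanalytic sets are measurable, and those of measure zero are nowhere dense. A subanalytic map on $\mathbb R^n$ is $C^2$ on an open set whose complement has measure zero.
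- **(S3)** Suppose that a subanalytic set in $\mathbb R^n\times(0,\bar t)$ has a finite slice for each $t$. After reducing $\bar t$, it is a finite union of graphs of subanalytic maps $(0,\bar t)\to\mathbb R^n$.
- **(S4)** If $g$ is bounded and subanalytic on $(0,\bar t)$, then $s\mapsto g(s^p)$ extends analytically to a neighborhood of $0$ for some positive integer $p$. Consequently, a positive subanalytic function exceeds some power of $t$ for all small $t>0$.

For $r\in(0,1]$, call a zero $\bar w$ of a map $F$ *$r$-regular* if $F$ is $C^2$ with $\|F''\|\le1/r$ on the open ball of radius $r$ about $\bar w$, and $F'(\bar w)$ is invertible with $\|F'(\bar w)^{-1}\|\le1/r$. This property persists when $r$ is reduced.

The next lemma replaces all regularity assumptions on problem (1).

**Lemma 3.2** *Suppose that Assumptions A1 and A2 hold. There exist $u\in\mathbb Q^n$ with $\|u\|\le1$, positive integers $p$ and $N$, a number $\bar s\in(0,1)$, and a finite set $\Gamma$ of maps analytic near $[0,\bar s]$ with the following property. For $0<s\le\bar s$, the zeros of $F_{s^p}$ are the points $\gamma(s)$, $\gamma\in\Gamma$, and each of them is $s^N$-regular.*

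*Proof:* The map $G_t=t^{-2}F_t+u$ does not depend on $u$, and $F_t(w)=0$ means $G_t(w)=u$. By (S1), $G_t(w)$ is subanalytic in $(w,t)$. Let $B$ be the set of $(w,t)\in\mathbb R^n\times(0,1)$ such that either $G_t$ is not $C^2$ on any neighborhood of $w$, or it is and $G_t'(w)$ is singular. The set

$$V=\{(G_t(w),t):(w,t)\in B\}$$

is subanalytic.

Fix $t$. By (S2), the points $w$ of the first kind form a null set, and the Lipschitz map $G_t:\mathbb R^n\to\mathbb R^n$ sends them to a null set. The image of the points of the second kind is null by Sard's theorem. By Fubini's theorem $V$ is null, and so is $V_u=\{t:(u,t)\in V\}$ for almost every $u$. The set of $u$ for which $V_u$ contains an interval is therefore subanalytic and null, hence nowhere dense. Choose a rational $u$ in the unit ball outside this set. Then $V_u$ is finite.

For this $u$ and all small $t$, the map $F_t$ is $C^2$ near each of its zeros, with invertible derivative there. Its zero set is compact and discrete, hence finite, and it is bounded uniformly in $t$. It is non-empty because $\Psi_t$ has a minimizer. Now (S3) and (S4) give $\Gamma$ and a common exponent $p$.

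For $\gamma\in\Gamma$, let $r_\gamma(s)$ be the supremum of those $r$ for which $\gamma(s)$ is an $r$-regular zero of $F_{s^p}$. This function is positive and subanalytic. By (S4), there is $N$ such that $r_\gamma(s)>s^N$ for all $\gamma\in\Gamma$ and all small $s$. □

### 3.3 Global quadratic convergence

We first quantify the convergence of the corrector.

**Lemma 3.3** *Let $\bar w$ be an $r$-regular zero of $F$, and suppose that $\eta>0$ and $\|v-\bar w\|\le\eta\le r^4/(25n)$. The Newton step at $v$ with increment $\eta$ is well defined, and $\|v^+-\bar w\|\le\eta^{3/2}$.*

*Proof:* All points used lie within $2\eta<r$ of $\bar w$. Each column of $H-F'(\bar w)$ has norm at most $2\eta/r$, so $\|H-F'(\bar w)\|\le2\sqrt n\,\eta/r\le r/2$. Hence $\|H^{-1}\|\le2/r$. Moreover, $\|F(v)-F'(\bar w)(v-\bar w)\|\le\eta^2/(2r)$. Therefore

$$\|v^+-\bar w\|=\|H^{-1}[H(v-\bar w)-F(v)]\|\le\frac2r\Big(2\sqrt n+\frac12\Big)\frac{\eta^2}r\le\frac{5\sqrt n\,\eta^2}{r^2}\le\eta^{3/2}.\qquad\square$$

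We can now show that suitable trials survive forever.

**Lemma 3.4** *Suppose that Assumptions A1 and A2 hold. Take $u$, $p$, $N$, and $\Gamma$ from Lemma 3.2, and let $M=4N+p$. For every sufficiently small admissible $s_0$ and every starting point, the trial is never abandoned. Moreover, $\|w^0-\gamma(s_0)\|\le s_0^M$ for some $\gamma\in\Gamma$, and every such $\gamma$ satisfies*

$$\|y^j-P_\Omega(\gamma(s_j))\|\le s_j^{5M^2}\quad\text{for all } j. \tag{12}$$

*Proof:* We use finitely many inequalities that hold for all $s$ below a threshold. The threshold depends neither on $j$ nor on the starting point. Since $s_j\le s_0$, it suffices to take $s_0$ below it.

The function

$$s\mapsto\inf\{\|F_{s^p}(w)\| : \|w-\gamma(s)\|\ge s^M\text{ for all }\gamma\in\Gamma\}$$

is subanalytic. It is positive because $\|F_{s^p}\|$ is continuous and coercive and has no zero in the closed set considered. By (S4), it exceeds $2^{-1/s}$ for small $s$. Thus Step 1 ends with $\|w^0-\gamma(s_0)\|\le s_0^M$ for some $\gamma\in\Gamma$. Fix any such $\gamma$. We prove by induction that iteration $j$ is reached with

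$$\|w^j-\gamma(s_j)\|\le s_j^M. \tag{13}$$

Let $\kappa$ bound the derivatives of orders $1$ and $2M+1$ of all members of $\Gamma$ on $[0,\bar s]$. Assume (13) and write $s=s_j$. For small $s$, the nodes $a_i$ lie in $[s,2s]\subset(0,\bar s]$, and

$$\|w^j-\gamma(a_i)\|\le s^M+2M\kappa s^{M+1}\le2s^M\le s^{4N}/(25n).$$

The last inequality uses $M>4N$. Since $a_i\ge s$, the zero $\gamma(a_i)$ is $s^N$-regular. Lemma 3.3 therefore applies to all $4M$ Newton steps. As $2s^M\le s$ and $(3/2)^{4M}\ge5^M\ge5M^2$, we obtain

$$\|v_i-\gamma(a_i)\|\le s^{5M^2},\qquad i=0,\dots,2M. \tag{14}$$

The nodes are at least $s^{M+1}$ apart and lie within $2s$ of $s^2$. Each Lagrange basis polynomial thus has absolute value at most $(2s/s^{M+1})^{2M}=4^Ms^{-2M^2}$ at $s^2$. Adding the effect of (14) to the interpolation error of $\gamma$ gives, for small $s$,

$$\|w^{j+1}-\gamma(s^2)\|\le(2M+1)4^Ms^{3M^2}+\sqrt n\,\kappa(2s)^{2M+1}\le s^{2M}.$$

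This is (13) for $j+1$.

It remains to verify (10). For small $s$, we have $\|F_{t_j}(v_0)\|\le(1+L_\Psi)s^{5M^2}\le s^{2p}$, because $M>p$. Also,

$$\|v_0-w^j\|+\|w^{j+1}-w^j\|\le2s^M+(s^{2M}+\kappa s+s^M)\le\sqrt s.$$

So the trial continues. Finally, (12) follows from (14) with $i=0$. □

The parameters in Lemma 3.4 are unknown, so the procedure searches for them.

**Algorithm 3.2.** Let a list of all admissible quadruples be given, chosen independently of $f$, $h$, and the tolerances. Run Algorithm 3.1 with each quadruple in turn, passing to the next when a trial is abandoned. Each trial may start at any point of $\Omega$.

Recall from [1, 3] that a feasible point satisfies the L-AGP condition if it is the limit of points $y^j\in\Omega$ with $P_{S(y^j)}(y^j-\nabla f(y^j))-y^j\to0$.

**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold. There is an integer $\ell^*$, independent of the starting points, such that one of the first $\ell^*$ trials of Algorithm 3.2 is never abandoned. That trial uses a bounded number of evaluations per iteration, and its outputs converge R-quadratically to a point $y^*$. Either $y^*$ is feasible and satisfies the L-AGP condition, or it is an infeasible stationary point of $c$ on $\Omega$.*

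*Proof:* Let $\ell^*$ be the position in the list of a quadruple given by Lemma 3.4. If all earlier trials are abandoned, this one is not. The cost and the rate follow from Lemma 3.1(a) and (c). The last assertion follows by taking limits in (11). □

## 4 The overall strategy

We now combine the restoration method with the acceleration procedure.

**Algorithm 4.1.** Let $x^0\in\Omega$ be given. Run Algorithms 2.1 and 3.2 alternately, one evaluation at a time. Start each trial at the current point $x$ of Algorithm 2.1. Stop when Algorithm 2.1 stops, or when an output of a trial satisfies (2) or (3).

**Theorem 4.1** *Suppose that Assumption A1 holds, and let $\varepsilon_{\rm feas},\varepsilon_{\rm opt},\delta\in(0,1]$.*

*(a) Algorithm 4.1 stops with (2) or (3) after $O(\varepsilon_{\rm opt}^{-2}+\operatorname{ll}(\varepsilon_{\rm feas}))$ evaluations. The constant depends only on $\delta$, $L_f$, $L_h$, $C_f$, and $C_h$.*

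*(b) If Assumption A2 also holds, the number of evaluations is at most*

$$C\operatorname{ll}\big(\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt},\delta\}\big).$$

*The constant $C$ depends on $f$, $h$, $\Omega$, and the list of quadruples, but not on $x^0$ or on any of the three tolerances.*

*Proof:* The total cost is at most one plus twice the cost of either component. Thus (a) follows from Theorem 2.1.

For (b), let $\varepsilon$ be the smallest tolerance, and let $J$ be the least nonnegative integer with $2^{-2^J}\le\varepsilon^2/(C_f+2)$. Then $J=O(\operatorname{ll}(\varepsilon))$. Suppose that some trial outputs $y^J$. Since $t_J\le2^{-2^J}$, (11) gives

$$\chi(y^J,\lambda^J)\le\varepsilon_{\rm opt},\qquad\|P_\Omega(y^J-\nabla c(y^J))-y^J\|\le\delta\varepsilon_{\rm feas}.$$

Hence (2) holds if $\|h(y^J)\|\le\varepsilon_{\rm feas}$, and (3) holds otherwise. So no trial performs more than $J+1$ iterations. By Theorem 3.1, at most $\ell^*$ trials are started. Summing the bounds of Lemma 3.1(a) over them proves (b). □

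Outcome (3) can occur on a feasible problem. If feasibility is known, the following variant avoids it by also searching over starting points.

**Algorithm 4.2.** List all pairs consisting of an admissible quadruple and a starting point in $P_\Omega(\mathbb Q^n)$, and run the corresponding trials in turn. Add to (10) the requirement $\|h(P_\Omega(v_0))\|\le t_j^{1/3}$. Stop when an output satisfies (2).

**Theorem 4.2** *Suppose that Assumptions A1 and A2 hold and that problem (1) is feasible. Algorithm 4.2 finds a pair satisfying (2) after at most $C\operatorname{ll}(\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}\})$ evaluations, where $C$ depends only on the problem and the list.*

*Proof:* By (11) and the added requirement, each trial is abandoned or achieves (2) within $O(\operatorname{ll}(\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}\}))$ iterations. It therefore suffices to exhibit one pair in the list whose trial is never abandoned.

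Take $u$, $p$, $M$, and $\Gamma$ as in Lemma 3.4. For each $\gamma\in\Gamma$, consider the set of $s$ for which $P_\Omega(\gamma(s))$ minimizes $\Psi_{s^p}$ on $\Omega$. These finitely many subanalytic sets cover $(0,\bar s]$. By (S2), one of them contains all small $s$. Fix the corresponding $\gamma$.

Comparing the value of $\Psi_{s^p}$ with its value at a feasible point gives $c(P_\Omega(\gamma(s)))\le(2C_f+\operatorname{diam}\Omega)s^p$. Whenever (12) holds for this $\gamma$, we thus have $\|h(y^j)\|=O(t_j^{1/2})$, with a constant independent of $s_0$ and $j$. Fix $s_0$ so small that Lemma 3.4 applies and this bound is at most $t_j^{1/3}$ for all $j$.

The continuous map $x\mapsto x-\nabla\Psi_{t_0}(x)$ sends $P_\Omega(\gamma(s_0))$ to $\gamma(s_0)$. For a starting point close enough to $P_\Omega(\gamma(s_0))$, Step 1 of Algorithm 3.1 therefore ends at once, with $\|w^0-\gamma(s_0)\|\le s_0^M$. The set $P_\Omega(\mathbb Q^n)$ is dense in $\Omega$ and contains such a point. Lemma 3.4 completes the proof. □

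**Remark.** Theorem 4.2 applies, for instance, to minimizing $x$ subject to $x^2=0$ on $[-1,1]$, a problem with no KKT point. The multipliers $\lambda^j$ are allowed to diverge.

## 5 Lower bounds

In this section, a *method* is a deterministic procedure that receives $\Omega$ and the tolerances and chooses each evaluation point in $\Omega$ from the previous answers. Its goal is (2) or (3). We count the returned point as an evaluation point, which adds at most one evaluation. Two tolerances are fixed in $(0,1/2]$, and the third is denoted by $\varepsilon$.

To obtain one problem that is hard for infinitely many tolerances, we join several runs. Given $\varepsilon_0,\varepsilon_1,\dots$, let $x_j$, for $2^i\le j<2^{i+1}$, be the first $2^i$ evaluation points of the run with $\varepsilon=\varepsilon_i$. We pad with zeros if the run is shorter. Each $x_{j+1}$ is determined by the answers at $x_1,\dots,x_j$. If no point in block $i$ satisfies (2) or (3), the method cannot succeed with tolerance $\varepsilon_i$ in $2^i$ evaluations.

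The first result adapts a classical argument on the order of root-finding methods; see [6].

**Theorem 5.1** *Let $q\ge1$, and let each evaluation return all derivatives of order at most $q$. For every method and each choice of the variable tolerance, there is a problem with real analytic data on $\Omega=[-1,1]$ that requires at least $c_q\operatorname{ll}(\varepsilon)$ evaluations along a sequence $\varepsilon\to0$. Here $c_q>0$ depends only on $q$.*

*Proof:* For a power series $g=\sum_lg_lx^l$, use the submultiplicative norm $\|g\|_*=\sum_l|g_l|2^l$. If $\|\phi-x\|_*\le1/8$, then $\phi$ is analytic near $\Omega$, and on $\Omega$ we have $|\phi-x|\le1/8$, $|\phi'-1|\le1/16$, and $|x-\phi\phi'|\le1$. According as $\varepsilon$ is $\varepsilon_{\rm feas}$, $\varepsilon_{\rm opt}$, or $\delta$, take

$$(f,h)=(0,\phi),\qquad(f,h)=(\phi^2/2,0),\qquad\text{or}\qquad(f,h)=(0,(1,\phi)).$$

In each case, a point $y$ satisfying (2) or (3) has $|\phi(y)|\le3\varepsilon$.

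For $j\ge0$, define $d_{j+1}=2^{-j-5}\prod_{l=1}^j(d_l/6)^{q+1}$. Then $d_{j+1}\le d_j/6$ for $j\ge1$, and $\log(1/d_j)=O((q+2)^j)$. Let $\varepsilon_i=d_{2^{i+1}}/4$.

Start with $\phi_0(x)=x$ and its root $\xi_0=0$. Once $x_{j+1}$ is known, choose $\xi_{j+1}=\xi_j\pm d_{j+1}$ so that $|\xi_{j+1}-x_{j+1}|\ge d_{j+1}$. All $\xi_k$ lie in $\Omega$, and $|\xi_k-x_l|\ge d_l/2$ for $k\ge l$. Set

$$W_j(x)=\prod_{l=1}^j\Big(\frac{x-x_l}3\Big)^{q+1},\qquad\phi_{j+1}=\phi_j-\frac{\phi_j(\xi_{j+1})}{W_j(\xi_{j+1})}W_j,$$

and answer the query $x_{j+1}$ using $\phi_{j+1}$, which vanishes at $\xi_{j+1}$.

We have $\|W_j\|_*\le1$ and, inductively, $|\phi_j(\xi_{j+1})|\le2d_{j+1}$. Hence $\|\phi_{j+1}-\phi_j\|_*\le2^{-j-4}$. All $\phi_j$ and their limit $\phi$ therefore lie within $1/8$ of $x$. Later corrections vanish to order $q+1$ at earlier queries, so $\phi$ agrees with every answer.

Finally, $|\phi(x_j)|=|\phi_j(x_j)|\ge\frac{15}{16}d_j>3\varepsilon_i$ throughout block $i$, while $\operatorname{ll}(\varepsilon_i)=O(2^i)$. □

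Rates based on the Łojasiewicz inequality usually have counterparts in every o-minimal structure. Theorem 4.1(b) fails already in $\mathbb R_{\rm an,exp}$, the o-minimal structure obtained from $\mathbb R_{\rm an}$ by adding the exponential function [23].

**Theorem 5.2** *For every method that uses values and first derivatives, there is a problem with $n=1$ and $h\equiv0$ that satisfies Assumption A1, is definable in $\mathbb R_{\rm an,exp}$, and requires at least $c_0(\log(1/\varepsilon_{\rm opt}))^{1/3}$ evaluations along a sequence $\varepsilon_{\rm opt}\to0$. Here $c_0>0$ is an absolute constant.*

*Proof:* Let $\Omega=[-e^{-10}/4,e^{-10}/4]$ and $a\in\Omega$. Let $A_+$ and $A_-$ be holomorphic on the unit disk, real on the real axis, with $|A_\pm-1|\le1/2$. Define $f(a)=0$ and

$$f(a\pm y)=y^2A_\pm(\zeta),\qquad\zeta=1/\log(1/y),\qquad0<y\le e^{-10}.$$

This function is definable in $\mathbb R_{\rm an,exp}$, and $f'(a\pm y)=\pm y(2A_\pm(\zeta)+\zeta^2A_\pm'(\zeta))$. By Cauchy's estimates, $f'$ is Lipschitz and $\pm f'(a\pm y)\ge y/2$. Thus $\chi(x,\lambda)\ge|x-a|/2$ on $\Omega$.

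Let $B_j=Kj^3$, where $K$ is a large absolute constant, and let $\varepsilon_i=\frac14\exp(-K8^{i+1})$. Start with $a_0=0$ and $A_\pm\equiv1$. Once $x_{j+1}$ is known, obtain $a_{j+1}$ by moving $a_j$ a distance $2e^{-B_{j+1}}$ away from $x_{j+1}$. For large $K$, all centers lie in $\Omega$, and $|a_k-x_l|\ge e^{-B_l}$ for $k\ge l$.

For $j\ge1$, we must adjust $A_\pm$ to preserve the earlier answers. Near the earlier queries, the old function can be written about the new center as $f(a_{j+1}\pm y)=y^2T_\pm(\zeta)$, where

$$T_\pm(\zeta)=(1+\theta e^{1/\zeta})^2A_\pm\Big(\frac\zeta{1-\zeta\log(1+\theta e^{1/\zeta})}\Big),\qquad\theta=\pm(a_{j+1}-a_j).$$

Those queries correspond to nodes $\zeta\in[1/B_j,1/10]$. For complex $\zeta$ within $B_j^{-2}$ of this segment, $|\zeta|\le0.11$ and $|1/\zeta|\le B_j+2$. Hence

$$|\theta e^{1/\zeta}|\le\eta_j:=2e^{B_j+2-B_{j+1}}\le1/2.$$

The argument of $A_\pm$ then differs from $\zeta$ by at most $\eta_j$ and has modulus below $1/4$. It follows that $|T_\pm-A_\pm|\le5\eta_j$ on this region.

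By Cauchy's estimates, divided differences of order $l$ of $T_\pm-A_\pm$ on the segment are at most $5\eta_jB_j^{2l}$ in absolute value. Interpolate $T_\pm-A_\pm$ and its derivative at the at most $j$ nodes on the corresponding side of $a_{j+1}$. By Newton's formula, the interpolating polynomial is bounded on the unit disk by

$$5\eta_j(2B_j^2)^{2j}\le2^{-j-1}.$$

This inequality holds for all $j\ge1$ when $K$ is large, since $B_{j+1}-B_j\ge3Kj^2$. Add these polynomials to $A_\pm$, and answer $x_{j+1}$ with the resulting function centered at $a_{j+1}$. The earlier answers are preserved, and $|A_\pm-1|\le1/2$ throughout.

The centers converge and the functions $A_\pm$ converge uniformly. The limit problem therefore agrees with all answers and satisfies $\chi(x_j,\lambda)\ge e^{-B_j}/2>\varepsilon_i$ in block $i$. Outcome (3) is impossible, and $\log(1/\varepsilon_i)=O(8^i)$, which proves the result. □

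## 6 Final remarks

With a different restoration scheme and acceleration step, the bound $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ of [3] becomes doubly logarithmic in $\varepsilon_{\rm feas}$ under Assumption A1. On each fixed problem that also satisfies Assumption A2, it becomes doubly logarithmic in all tolerances. For such problems, degeneracy affects only the constant in the bound.

These are complexity results, and we make no claim of practical efficiency. The search over quadruples may be very long, and the finite differences call for high precision. Unlike [3], we also assume that the convex subproblems are solved exactly. Estimating $p$ and $M$ from the computed path and analyzing rounding errors are the natural next steps toward an implementation.
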